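# A Decidable Semantics for Higher-Order MSL Between Two Undecidable Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jochems, Jones and Ramsay extended monadic shallow linear (MSL) Horn constraints to higher-order logic and gave a procedure that decides their provability. We ask how the problem depends on which functions a model is required to contain. From order 2 onwards, entailment is undecidable in Henkin semantics (without description or choice). In standard semantics it is as hard as second-order validity, which refutes the completeness theorem stated for the fragment. Our main result is that a decidable semantics lies between the two. In Henkin models that satisfy the axiom of choice for first-order *automaton clauses*, entailment is decidable at all orders and has the finite model property. Hence a single terminating procedure is both complete for Henkin semantics and sound for standard semantics. If one choice axiom with a negated guard is added to Henkin semantics, no such procedure exists.

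## 1 Introduction

A constraint language embedded in a logic inherits its meaning from that logic. At first order this settles the matter. In higher-order logic one must also say what a function variable ranges over: the functions named in the constraints, some collection closed under λ-abstraction, or all functions.

For Horn clauses one might expect the answer to make no difference. Ong and Wagner [2019] proved that standard and Henkin semantics agree on higher-order constrained Horn clauses. However, their higher-type variables range only over *relations*. In this work we study a Horn fragment whose variables also range over *functions*. As more functions are required to exist, its decidability is lost, regained and lost again.

### 1.1 Existentials in higher-order MSL

The monadic shallow linear (MSL) clauses of Weidenbach [1999] restrict the head of a Horn clause to the form $P\,y$ or $P\,(c\,y_1\cdots y_k)$, with distinct variables. Jochems, Jones and Ramsay [2022], henceforth JJR, allow the constructor $c$ to take functions as arguments. Their class MSL($n$) has constructors of order at most $n$. Their largest class, HOMSL($\omega$), has constructors and predicates of all orders.

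JJR decide provability in a system whose existential witnesses are applicative terms. Their Theorem 2.4 states that this system is complete for standard semantics. But consider the clauses

$$P\,a \qquad\qquad \forall f.\ P\,(f\,b)\Rightarrow V\,(c\,f).$$

They entail $\exists x.\,V\,x$, with witness $c\,(\lambda z.\,a)$, and no applicative term is a witness. The obvious repair is to admit λ-terms as witnesses, and this turns out to be undecidable. So we ask:

> Is higher-order MSL decidable in *some* class of Henkin models that includes all the standard ones?

### 1.2 Contributions of this paper

The answer is yes. Each row of the following table holds both for MSL(2) and for HOMSL($\omega$), and each row validates strictly more entailments than the row above.

| Functions required to exist | Entailment |
|---|---|
| applicative terms (provability) | decidable [JJR] |
| λ-terms (Henkin semantics) | undecidable (Theorem 5.1) |
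| λ-terms and automaton choice | **decidable** (Theorem 4.4) |
| all functions (standard semantics) | equivalent to second-order validity (Theorem 5.2) |

*I. Decidability under automaton choice.* We call *automaton choice* the axiom scheme

$$(\forall \bar z.\,\exists y.\ \varphi(\bar z,y))\ \Rightarrow\ \exists f.\,\forall\bar z.\ \varphi(\bar z,f\,\bar z),$$

where $\bar z$ and $y$ are individuals and $\varphi$ is a conjunction of implications $Q_1\,z_{i_1}\wedge\dots\wedge Q_m\,z_{i_m}\Rightarrow P\,y$. It says that every consistent table of tree automaton transitions is obeyed by some function. We prove that HOMSL($\omega$) entailment over Henkin models of this scheme is decidable. Countermodels need at most $2^p$ individuals, where $p$ is the number of monadic predicates. The scheme provides only first-order functions, yet it suffices at every order.

*II. Undecidability on either side.* Our lower bounds for Henkin and standard semantics use MSL(2) instances whose only existential quantifier is the one in the goal $\exists x{:}\iota.\,V\,x$. We also show that the guards in the scheme must be positive. A single instance with a negated guard makes every extension that is sound for standard semantics undecidable.

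*III. Where the semantics agree.* We prove JJR's completeness theorem for existential-free instances and for HOMSL(1), under their assumption of adequate signatures. Their encoding of higher-order model checking is existential-free, so it keeps its intended meaning. Our counterexamples do not affect their decision procedure for provability.

### 1.3 Wider significance

Higher-order theorem provers typically aim to be sound for standard semantics and complete for a Henkin semantics. For Henkin semantics without description or choice, this specification can be met on HOMSL($\omega$) by an algorithm that always terminates, although neither semantics is decidable there. With description or choice it cannot be met.

In verification, an existentially quantified function can represent unknown code. A negative answer from our procedure rules out every λ-definable witness to a violation. A positive answer means that a violation exists in every standard model of the constraints.

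### 1.4 Outline

Section 2 defines the fragment and its models. Section 3 gives a general way to collapse a model, and derives contribution III. Section 4 contains the main result and Section 5 the lower bounds. Section 6 discusses related work. Proofs omitted from the main text are in the appendix.

## 2 Higher-Order MSL and Its Models

We work with the simple types over individuals $\iota$ and propositions $o$. Both have order 0, and $\mathrm{ord}(\tau\to\tau')=\max(\mathrm{ord}(\tau)+1,\mathrm{ord}(\tau'))$.

**Definition 2.1 (Syntax, after JJR).** *Constructor types* $\gamma$ are built from $\iota$ alone. *Predicate types* are $\rho::=o\mid\sigma\to\rho$, where $\sigma::=\gamma\mid\rho$. A finite signature provides constructors $c:\gamma$ and predicates $R:\rho$. We write $\Pi_1$ for the set of predicates of type $\iota\to o$.

Terms are built from variables and symbols by application, and an *atom* $A$ is a term of type $o$. Goals and clauses are given by

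$$G::=\mathsf{true}\mid A\mid G\wedge G\mid\exists x{:}\sigma.\,G\qquad\quad C::=\forall\bar y.\,G\Rightarrow R\,\bar y\ \mid\ \forall\bar y.\,G\Rightarrow P\,(c\,\bar y),$$

where the variables $\bar y$ are distinct and $P\in\Pi_1$. An *instance* of HOMSL($\omega$) consists of a finite set $D$ of closed clauses and a closed goal $G$. For $n\ge1$, it belongs to HOMSL($n$) if its constructors have order at most $n$ and its variables of constructor type have order less than $n$. MSL($n$) is the subclass with only the predicates $\Pi_1$ and no predicate variables.

We omit the universal prefix of a clause, and omit its body if that is $\mathsf{true}$.

*Provability.* The relation $D\vdash G$ is generated by four rules:

- $\mathsf{true}$ is provable.
- $G\wedge H$ is provable if $G$ and $H$ are.
- $\exists x.\,G$ is provable if $G[t/x]$ is, for some closed applicative term $t$.
- The head of a closed instance of a clause of $D$ is provable if its body is.

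An instance is *adequate* if $\iota$ and each of its constructor types have a closed term, and each of its predicate types $\rho$ has a symbol $\mathsf{Univ}_\rho$ with the clause $\mathsf{Univ}_\rho\,\bar y$ in $D$.

### 2.1 Three notions of entailment

**Definition 2.2 (Henkin and standard structures).** A *Henkin frame* has a nonempty set $M_\tau$ for every simple type. Here $M_o=\{0,1\}$, and $M_{\tau\to\tau'}$ is a set of functions from $M_\tau$ to $M_{\tau'}$. The frame must contain the connectives, quantifiers and equality at all types, and every λ-term must have a value under every valuation. A *Henkin structure* also interprets the symbols. It is *standard* if all function spaces are full.

As in Brown and Smolka [2010], no description or choice operator is assumed.

**Definition 2.3 (Automaton choice).** A *table* is a finite conjunction $\varphi(\bar z,y)$ of formulas

$$Q_1\,z_{i_1}\wedge\dots\wedge Q_m\,z_{i_m}\Rightarrow P\,y\qquad(m\ge0,\ \ Q_1,\dots,Q_m,P\in\Pi_1).$$

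A structure satisfies *automaton choice* if, for every table $\varphi$, it satisfies

$$(\forall\bar z.\,\exists y.\,\varphi(\bar z,y))\Rightarrow\exists f.\,\forall\bar z.\,\varphi(\bar z,f\,\bar z).$$

The conclusion says that $f$ satisfies a set of first-order *automaton clauses*, which are the solved forms of MSL [Weidenbach 1999; Goubault-Larrecq 2005].

We write $\models_H$, $\models_A$ and $\models_S$ for entailment over Henkin structures, over Henkin structures with automaton choice, and over standard structures, respectively. The proof rules are sound, and standard structures satisfy automaton choice. Hence

$$D\vdash G\ \Longrightarrow\ D\models_H G\ \Longrightarrow\ D\models_A G\ \Longrightarrow\ D\models_S G.$$

To build a Henkin frame, it is enough to supply the constructor types.

**Lemma 2.4 (Extension).** *Let $(F_\gamma)$ be a family of nonempty sets indexed by constructor types, with each $F_{\gamma\to\gamma'}$ a set of functions from $F_\gamma$ to $F_{\gamma'}$. Suppose that every λ-term using only constructor types has a value in it under every valuation. Then some Henkin frame agrees with $F$ at constructor types and has full function spaces at predicate types.*

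One such family consists of the βη-classes of open λ-terms over the constructors [Friedman 1975]. For an existential-free set $D$ of MSL($n$) clauses, extend this family by Lemma 2.4. Let each constructor denote itself, and give the predicates the least interpretation closed under $D$. The result is a Henkin model of $D$, which we call $\Lambda(D)$.

### 2.2 Example: separating the four relations

Let $a,b,e:\iota$ and $c:(\iota\to\iota)\to\iota$. The goal is $\exists x.\,V\,x$ throughout.

*Provability and Henkin semantics.* Take the two clauses of Section 1.1. Make the instance adequate by adding the universal predicates and a constructor $s:\iota\to\iota$. The only closed applicative term of type $\iota\to\iota$ is $s$, and $P\,(s\,b)$ is unprovable. So the goal is unprovable, although it holds in every Henkin model of the clauses.

This contradicts JJR's Theorem 2.4. Their Appendix A.1 translates an instance so that function variables range over codes of applicative terms. The step that fails is the assertion that this translation preserves entailment.

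*Henkin semantics and automaton choice.* Let $D_0$ consist of $P\,a$, $\ Q\,b$ and $P\,x\wedge Q\,x\Rightarrow V\,x$. Add the clause

$$Q\,(f\,a)\wedge P\,(f\,b)\Rightarrow V\,(c\,f).$$

The goal fails in $\Lambda(D)$, because no λ-term exchanges $a$ and $b$. It holds under automaton choice. Indeed, either $P$ and $Q$ overlap, or choice applies to the table $(P\,z\Rightarrow Q\,y)\wedge(Q\,z\Rightarrow P\,y)$.

*Automaton choice and standard semantics.* Instead add to $D_0$ the clauses

$$Q\,(f\,a)\wedge P\,(f\,e)\Rightarrow V\,(c\,f)\qquad\quad Q\,(f\,b)\wedge P\,(f\,e)\Rightarrow V\,(c\,f).$$

In a standard model with $V$ empty, these force $e=a$ and $e=b$, which contradicts $D_0$. So the goal is entailed. Section 4.1 gives a countermodel under automaton choice.

## 3 From Models to Colours

A clause observes an individual through the monadic predicates that it satisfies. We would like to replace each individual by this finite amount of information. The danger is that the collapsed structure may contain new witnesses for existential quantifiers. In this section we isolate a condition under which they are harmless.

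An *applicative structure* $M$ has a set $M_\sigma$ for each constructor or predicate type, application maps, an element for each symbol, and a designated set of true elements of $M_o$. Goals and clauses are evaluated with quantifiers ranging over the sets $M_\sigma$. Every Henkin structure is an example.

**Definition 3.1 (Colours and realisers).** The *colour* of $a\in M_\iota$ is

$$\chi(a)=\{P\in\Pi_1\mid P\,a\text{ is true}\}.$$

Let $(F_\sigma)$ be a family of nonempty sets, consisting of functions at arrow types, with $F_o=\{0,1\}$. Suppose that each member of $F_\iota$ is an intersection of colours, the empty intersection being $\Pi_1$. For $d\in F_\sigma$ and $a\in M_\sigma$, define $d\preceq a$, read "$a$ *realises* $d$", by recursion on the type:

- At $\iota$: $d\subseteq\chi(a)$.
- At $o$: if $d=1$ then $a$ is true.
- At arrow types: $d\,e\preceq a\,b$ whenever $e\preceq b$.

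The *abstraction* $a^\flat$ of an element $a$ of $M$ is defined on full argument tuples $\bar d$ from $F$:

$$a^\flat\,\bar d=\bigcap\{\chi(a\,\bar b)\mid\bar d\preceq\bar b\}\qquad\text{if $a$ has constructor type,}$$

$$a^\flat\,\bar d=1\iff a\,\bar b\text{ is true whenever }\bar d\preceq\bar b\qquad\text{if $a$ has predicate type.}$$

If $a^\flat$ belongs to $F$, then $a^\flat\preceq a$ by construction.

**Lemma 3.2 (Transfer).** *Let $M$ be an applicative model of $D$ in which $G$ is false, and let $F$ be as above. Suppose that:*

*(a) the abstraction of every symbol belongs to $F$;*

*(b) whenever $D$ or $G$ has an existential quantifier of type $\sigma$, every element of $F_\sigma$ has a realiser.*

*Interpret each symbol in $F$ by its abstraction. Then $F$ satisfies $D$ and falsifies $G$. Moreover, $P\in\Pi_1$ holds of $d$ if and only if $P\in d$.*

As a first application, we recover completeness in two cases.

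**Theorem 3.3 (Agreement).** *The relations $\vdash$, $\models_H$, $\models_A$ and $\models_S$ coincide on adequate instances that are existential-free or belong to HOMSL(1).*

*Proof.* Suppose $D\nvdash G$. Let $M$ consist of the closed applicative terms, with an atom true when it is provable. By induction on goals, a closed goal is true in $M$ exactly when it is provable. So $M$ satisfies $D$ and falsifies $G$. We apply Lemma 3.2 with full function spaces, which yields a standard countermodel.

If the instance is existential-free, let $F_\iota$ contain all intersections of colours, including the empty intersection. Then (a) holds and (b) is vacuous.

For HOMSL(1), let $F_\iota$ contain the intersections of one or more colours. Every such set has a realiser, and $\mathsf{Univ}_\rho$ realises every element of $F_\rho$. This gives (b). Constructors take only individuals as arguments, so each $c^\flat\,\bar d$ intersects at least one colour. This gives (a). ∎

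## 4 Automaton Choice and the Decision Procedure

At order 2 the preceding proof breaks down, because an arbitrary function on colours need not have a realiser. For instance, it may send $\emptyset$ to $\{P\}$ and $\{P\}$ to $\{Q\}$, in a model where $P$ and $Q$ are disjoint. Our solution is to keep only the monotone functions. These are closed under λ-abstraction, and automaton choice is enough to realise all of them.

### 4.1 Colour structures

**Definition 4.1 (Colour structures).** A *palette* is a nonempty family $K$ of subsets of $\Pi_1$ that is closed under binary intersection. Let $N^K_\iota=(K,\subseteq)$ and $N^K_o=\{0<1\}$. At arrow types, let $N^K$ consist of all monotone functions, ordered pointwise. A *colour structure* is an interpretation of the symbols in some $N^K$ such that each $P\in\Pi_1$ holds of $d$ exactly when $P\in d$.

**Theorem 4.2 (Finite models).** *For every HOMSL($\omega$) instance, the following are equivalent.*

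1. *$D\not\models_A G$.*
2. *Some colour structure satisfies $D$ and falsifies $G$.*
3. *Some Henkin structure with automaton choice and at most $2^{|\Pi_1|}$ individuals satisfies $D$ and falsifies $G$.*

For the last example of Section 2.2, take $K=\{\emptyset,\{P\},\{Q\}\}$, with $a=\{P\}$, $b=\{Q\}$ and $e=c\,f=\emptyset$. A monotone $f$ with $P\in f\,e$ is constantly $\{P\}$. So all the clauses hold while $V$ is empty.

### 4.2 Realising monotone functions

The *palette of* a Henkin structure is the set of intersections of one or more of its colours. To realise a higher-order function, we evaluate each of its arguments at finitely many test points and pass the results to a first-order choice function.

**Lemma 4.3 (Realisation).** *Let $M$ be a Henkin structure with automaton choice, and let $K$ be its palette. Then every element of every $N^K_\sigma$ has a realiser in $M_\sigma$.*

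*Proof.* At a predicate type, $\lambda\bar x.\,\mathsf{true}$ realises everything. For constructor types we use induction on $\gamma=\gamma_1\to\dots\to\gamma_k\to\iota$. Let $d\in N^K_\gamma$. If $k=0$, then $d$ is contained in some colour and we are done.

Suppose $k>0$. Let $E_i$ be the finite poset of full argument tuples for the type $\gamma_i$ in $N^K$. If $\gamma_i=\iota$, it contains only the empty tuple. By the induction hypothesis, fix a tuple $r(e)$ of realisers for each $e\in E_i$.

Introduce an individual variable $z_{i,e}$ for each $i\le k$ and $e\in E_i$. With $\bar x$ ranging over $N^K_{\gamma_1}\times\dots\times N^K_{\gamma_k}$, define

$$B_{\bar x}(\bar z)=\bigwedge_{i\le k}\ \bigwedge_{e\in E_i}\ \bigwedge_{Q\in x_i\,e}Q\,z_{i,e},\qquad\quad\varphi(\bar z,y)=\bigwedge_{\bar x}\ \bigwedge_{P\in d\,\bar x}\bigl(B_{\bar x}(\bar z)\Rightarrow P\,y\bigr).$$

Then $\varphi$ is a table. We claim that $M$ satisfies $\forall\bar z.\,\exists y.\,\varphi$. Given values for $\bar z$, put

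$$m_i\,e=\bigcap_{e'\ge e}\chi(z_{i,e'}).$$

This set belongs to $K$ and grows with $e$, so $m_i\in N^K_{\gamma_i}$. Suppose that $B_{\bar x}(\bar z)$ holds. Then for all $e'\ge e$ we have

$$x_i\,e\subseteq x_i\,e'\subseteq\chi(z_{i,e'}).$$

Hence $x_i\le m_i$ for every $i$, and so $d\,\bar x\subseteq d\,\bar m$. Since $d\,\bar m\in K$, some individual $y$ has $d\,\bar m\subseteq\chi(y)$. This $y$ satisfies $\varphi(\bar z,y)$, which proves the claim.

Automaton choice now gives a function $f$ in $M$ with $\forall\bar z.\,\varphi(\bar z,f\,\bar z)$. Since $M$ is closed under λ-abstraction, it contains

$$a=\lambda b_1\dots b_k.\ f\,\bigl(b_i\ r(e)\bigr)_{i\le k,\ e\in E_i}.$$

If $\bar x\preceq\bar b$, then $x_i\,e\subseteq\chi(b_i\,r(e))$ for all $i$ and $e$. So $B_{\bar x}$ holds of the arguments passed to $f$, and therefore $d\,\bar x\subseteq\chi(a\,\bar b)$. Thus $d\preceq a$. ∎

It follows that $a^\flat$ belongs to $N^K$ for every $a\in M_\sigma$. To see this, note that $d'\le d\preceq b$ implies $d'\preceq b$, by induction on types. Larger arguments therefore have fewer realisers, which makes $a^\flat$ monotone. At constructor types its values lie in $K$, because Lemma 4.3 ensures that at least one colour is intersected.

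*Proof of Theorem 4.2.* The implication (3)⇒(1) is immediate.

For (1)⇒(2), let $M$ be a countermodel with automaton choice, and let $K$ be its palette. Apply Lemma 3.2 with $F=N^K$. We have just verified (a), and (b) is Lemma 4.3.

For (2)⇒(3), let $N$ be the colour structure and $K$ its palette. It is not itself a Henkin structure, since it lacks negation. However, monotone function spaces interpret all λ-terms. So Lemma 2.4 gives a Henkin frame $F$ that agrees with $N$ at constructor types and is full at predicate types. Apply Lemma 3.2 to $F$, this time with $M=N$, where $\chi(d)=d$.

- At constructor types, an induction shows that $\preceq$ is the order $\le$. So every element realises itself, and $c^\flat=c$.
- At predicate types, (a) holds because $F$ is full, and the constantly true function of $N$ gives (b).

Hence $F$ becomes a Henkin model of $D$ that falsifies $G$. Its set of individuals is $K$, and it interprets $\Pi_1$ by membership.

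It remains to check automaton choice. For a table $\varphi$, let $Y(\bar z)=\{y\in K\mid\varphi(\bar z,y)\}$. This set is closed under intersection, and it shrinks as $\bar z$ grows. If it is always nonempty, then $f\,\bar z=\bigcap Y(\bar z)$ is monotone and satisfies $f\,\bar z\in Y(\bar z)$. So $f$ is a choice function in $F$. ∎

### 4.3 Decision procedure

A signature has finitely many colour structures, and an instance can be evaluated effectively in each. This already gives decidability. It is cheaper to compute just one structure for each palette $K$, as follows.

Interpret every symbol outside $\Pi_1$ by the least element of its type. While some clause has a true body and a false head at some arguments $\bar d$, repair the head:

- If it is $P\,y$ with $P\in\Pi_1$, discard $K$.
- If it is $R\,\bar y$ with $R\notin\Pi_1$, set $R\,\bar e=1$ for all $\bar e\ge\bar d$.
- If it is $P\,(c\,\bar y)$, then for all $\bar e\ge\bar d$ replace $c\,\bar e$ by the least member of $K$ containing $c\,\bar e\cup\{P\}$. Discard $K$ if there is no such member.

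Answer yes exactly when $G$ holds in the resulting structure for every palette that was not discarded.

**Theorem 4.4 (Decidability).** *The procedure decides $\models_A$ on HOMSL($\omega$). In particular, it answers yes whenever $D\models_H G$ and no whenever $D\not\models_S G$. For fixed $n\ge2$, it runs in $n$-fold exponential time on instances whose symbols have order at most $n$ and whose variables have order less than $n$.*

For comparison, model checking order-$n$ recursion schemes against alternating trivial automata is $n$-EXPTIME-complete [Kobayashi and Ong 2011].

### 4.4 Correspondence with intersection types

Automaton choice has an intrinsic description in terms of JJR's solved forms. An *automaton formula* $U(x)$, for $x:\gamma_1\to\dots\to\gamma_k\to\iota$, is a finite conjunction of clauses

$$\forall\bar z.\ U_1(z_1)\wedge\dots\wedge U_k(z_k)\Rightarrow P\,(x\,\bar z),$$

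where the $U_i$ are again automaton formulas. JJR identify these formulas with intersection types. The sentence $\exists x.\,U(x)$ therefore says that a type is inhabited.

**Proposition 4.5.** *A Henkin structure satisfies automaton choice if and only if it satisfies the same sentences $\exists x.\,U(x)$, at all constructor types, as a standard structure with the same individuals and monadic predicates.*

So $\models_A$ is entailment over those Henkin structures that agree with set theory about which intersection types are inhabited.

## 5 Undecidability on Either Side

Call an MSL(2) instance *simple* if its clauses are existential-free and its goal is $\exists x{:}\iota.\,V\,x$.

### 5.1 Less choice

**Theorem 5.1.** *The relation $\models_H$ is undecidable on simple instances.*

We use the following published result [Urzyczyn 2009; Dudenhefner and Rehof 2019]. Given a finite alphabet $\Gamma\supseteq\{0,1\}$ and finitely many string rewriting rules $ab\to cd$ with $a,b,c,d\in\Gamma$, it is undecidable whether $0^n\to^*1^n$ for some $n\ge1$.

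Our encoding adapts the one used in those papers for type inhabitation. A witness first binds one variable for each pair of adjacent positions in the string. It then lists rewriting steps, using the variables as addresses. The clauses check this list once per position, substituting for each variable a constant that describes the role of that position.

*The signature.* The constructors are $\mathsf{lt},\mathsf{rt},\mathsf{off},\mathsf{end}:\iota$ and $\mathsf{new}:(\iota\to\iota)\to\iota$, together with $\mathsf{step}_\pi:\iota\to\iota\to\iota$ for each rule $\pi$. The predicates are $\mathsf{Lt},\mathsf{Rt},\mathsf{Off},Z,E,W,V$ and $A_e$ for $e\in\Gamma\cup\{\#\}$, where $\#$ is a fresh letter.

*The clauses.* For each rule $\pi=(ab\to cd)$ and each $e\in\Gamma\cup\{\#\}$, the set $D$ contains:

$$\begin{array}{ll}
\text{(H1)}&\mathsf{Lt}\ \mathsf{lt}\qquad\mathsf{Rt}\ \mathsf{rt}\qquad\mathsf{Off}\ \mathsf{off}\qquad A_1\,\mathsf{end}\qquad A_\#\,\mathsf{end}\\[2pt]
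\text{(H2)}&\mathsf{Lt}\,v\wedge A_c\,x\Rightarrow A_a\,(\mathsf{step}_\pi\,v\,x)\qquad\mathsf{Rt}\,v\wedge A_d\,x\Rightarrow A_b\,(\mathsf{step}_\pi\,v\,x)\\[2pt]
\text{(H3)}&\mathsf{Off}\,v\wedge A_e\,x\Rightarrow A_e\,(\mathsf{step}_\pi\,v\,x)\\[2pt]
\text{(H4)}&A_0\,x\Rightarrow Z\,x\qquad A_0\,x\Rightarrow E\,x\qquad A_\#\,x\Rightarrow W\,x\\[2pt]
\text{(H5)}&Z\,(f\,\mathsf{off})\Rightarrow Z\,(\mathsf{new}\,f)\qquad Z\,(f\,\mathsf{lt})\Rightarrow E\,(\mathsf{new}\,f)\\
&E\,(f\,\mathsf{rt})\wedge W\,(f\,\mathsf{off})\Rightarrow W\,(\mathsf{new}\,f)\\[2pt]
\text{(H6)}&E\,x\wedge W\,x\Rightarrow V\,x
\end{array}$$

Appendix D shows that $D\models_H\exists x.\,V\,x$ if and only if $0^n\to^*1^n$ for some $n\ge1$.

### 5.2 More choice

Let $\mathsf{Neg}$ be the choice axiom $(\forall z.\,\exists y.\,\psi(z,y))\Rightarrow\exists g.\,\forall z.\,\psi(z,g\,z)$, where

$$\psi(z,y)=(P\,z\Rightarrow Q\,y)\wedge(Q\,z\Rightarrow Q\,y)\wedge(\neg P\,z\wedge\neg Q\,z\Rightarrow P\,y).$$

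Only the last guard prevents $\psi$ from being a table. The axiom holds in standard structures. It also holds in Henkin structures with a description or choice operator, since these allow definition by cases.

**Theorem 5.2.** *The relation $\models_S$ is many-one equivalent to validity in full second-order logic, both on simple instances and on HOMSL($\omega$).*

**Theorem 5.3.** *No decidable set contains all simple instances that are entailed over Henkin models of $\mathsf{Neg}$ and excludes all simple instances that have a finite standard countermodel.*

Both theorems follow from one translation. Let $\Phi$ be a finite set of universally closed disjunctions of literals. Each atom has the form $r(\bar t)$, where $r$ is a relation symbol on individuals or equality on individuals. The terms $\bar t$ are applicative, over constructors of order at most 2 and variables of constructor types of order at most 1. No Horn or MSL restriction is imposed on $\Phi$.

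*Forbidding a conjunction.* For a conjunction $B$ with free variables $\bar y$, let $\mathsf{no}(B)$ be the clause $B\Rightarrow V\,(k_B\,\bar y)$, where $k_B$ is a fresh constructor. If $V$ is empty, this clause says that $B$ is always false.

*The translation.* Take fresh symbols $a,b,P,Q,V$, and a fresh first-order constructor $\hat r$ for each relation $r$ of $\Phi$. We write $\mathsf{eq}$ for $\hat r$ when $r$ is equality. The set $D_\Phi$ consists of the following MSL(2) clauses.

- **(S1)** $P\,a$, $\ Q\,b$ and $\mathsf{no}(P\,x\wedge Q\,x)$.
- **(S2)** $\mathsf{no}\bigl(P\,(g\,(\hat r\,\bar y))\wedge Q\,(g\,a)\wedge Q\,(g\,b)\bigr)$ for each $r$.
- **(S3)** $\mathsf{no}(B)$ for each disjunction in $\Phi$. Here $B$ has a conjunct $P\,(\hat r\,\bar t)$ for each literal $\neg r(\bar t)$, and a conjunct $Q\,(\hat r\,\bar t)$ for each literal $r(\bar t)$.
- **(S4)** If equality occurs, $\mathsf{no}(Q\,(\mathsf{eq}\,x\,x))$ and $\mathsf{no}\bigl(P\,(\mathsf{eq}\,x\,y)\wedge P\,(g\,x)\wedge Q\,(g\,y)\bigr)$.

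**Lemma 5.4.**

1. *Every standard model of $\Phi$ with at least two individuals expands to a model of $D_\Phi$ in which $V$ is empty.*
2. *Let $M$ be a Henkin model of $D_\Phi$ and $\mathsf{Neg}$ in which $V$ is empty. If $M$ is standard or $\Phi$ is equality-free, then interpreting $r(\bar y)$ as $P\,(\hat r\,\bar y)$ gives a model of $\Phi$.*

*Proof of Theorem 5.2.* Standard validity in simple type theory reduces to second-order validity [Hintikka 1955]. This gives the upper bound.

Conversely, let $\xi$ be a second-order sentence. We can decide whether $\xi$ has a one-element countermodel, and in that case we output a fixed no-instance. Otherwise put $\neg\xi$ in prenex form. Replace each relation variable $X$ by a function variable $f_X$, and each atom $X(\bar t)$ by $f_X\,\bar t=e$, for a fresh constant $e$. This preserves truth on domains with at least two elements.

Now Skolemise. All variables have order at most 1, so the Skolem symbols have order at most 2. Conjunctive normal form gives a set $\Phi$ as above. It has a standard model with at least two individuals exactly when $\xi$ is invalid. By (S1), a model of $D_\Phi$ with $V$ empty has at least two individuals. So Lemma 5.4 shows that $\xi$ is valid exactly when $D_\Phi\models_S\exists x.\,V\,x$. ∎

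*Proof of Theorem 5.3.* The unsatisfiable and the finitely satisfiable first-order sentences are recursively inseparable [Trakhtenbrot 1953]. By Skolemising and axiomatising equality, the same holds for equality-free first-order clause sets $\Phi$.

If $\Phi$ is unsatisfiable, Lemma 5.4(2) shows that every Henkin model of $D_\Phi$ and $\mathsf{Neg}$ satisfies $\exists x.\,V\,x$. If $\Phi$ has a finite model, then duplicating an element gives one with at least two elements. Lemma 5.4(1) then provides a finite standard countermodel. ∎

## 6 Conclusion and Related Work

From order 2 onwards, higher-order MSL with existentials is undecidable in both of the usual semantics of higher-order logic. It becomes decidable, with finite countermodels, in the Henkin models that agree with set theory on the inhabitation of intersection types. Our proof uses choice functions whose arity grows with the instance. We do not know whether a fixed bound on the arity would preserve decidability.

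### Related work

*Higher-order Horn clauses.* Cathcart Burn, Ong and Ramsay [2018] and Ong and Wagner [2019] relate standard, monotone and Henkin semantics over a first-order signature of function symbols. At predicate types, our relation $\preceq$ follows the one used by Ong and Wagner. The HOMSL(1) case of Theorem 3.3 is essentially an instance of their completeness theorem. Section 2.2 shows that their invariance result does not extend to higher-order constructors. Pham, Ramsay and Ong [2018] had already observed, at relational types, that defunctionalisation can lose existential witnesses.

*Finite models and logical relations.* Teucke, Voigt and Weidenbach [2019] obtain models with at most $2^p$ elements for first-order MSL Horn clauses, by identifying terms of equal colour in the least Herbrand model. Theorem 4.2 attains the same bound at all orders under automaton choice. The map $a\mapsto a^\flat$ is the familiar best abstraction along a logical relation [Abramsky 1990]. Brown and Smolka [2010] use logical relations to build models for decidable fragments of type theory whose quantifiers range over base types.

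*Definability.* The use of test points in Lemma 4.3 comes from the definability arguments of Plotkin [1977] and Milner [1977], where suitable first-order functions generate the finite elements of all types. In our setting those functions are supplied by axioms true in every standard model. This is what allows one finite construction to serve both semantics. The use of constant functions in Lemma 2.4 is in the spirit of the models without descriptions of Andrews [1972].

*Type inhabitation.* Intersection type inhabitation is decidable for applicative terms over a finite set of monomorphically typed combinators [Rehof and Urzyczyn 2011]. It is undecidable for λ-terms [Urzyczyn 2009; Dudenhefner and Rehof 2019], as is λ-definability [Loader 2001]. The first two rows of our table reflect this known contrast, and the idea behind Theorem 5.1 belongs to that work. The first row is also close to the λ-free higher-order logic of Bentkamp et al. [2021]. We know of no earlier result in which a restricted choice scheme restores decidability between Henkin and standard semantics.

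## A Supporting Material for Section 2

*Proof of Lemma 2.4.* Call a simple type *logical* if it ends in $o$. Each non-logical type has an erasure, which is a constructor type:

$$|\iota|=\iota,\qquad|\tau\to\tau'|=\begin{cases}|\tau'|&\text{if $\tau$ is logical,}\\ |\tau|\to|\tau'|&\text{otherwise.}\end{cases}$$

We define sets $H_\tau$ by recursion, together with bijections $\varepsilon:H_\tau\to F_{|\tau|}$ at non-logical types. Put $H_o=\{0,1\}$ and $H_\iota=F_\iota$, with $\varepsilon$ the identity on $H_\iota$. For $H_{\tau\to\tau'}$ there are three cases.

- If $\tau'$ is logical, take all functions.
- If only $\tau$ is logical, take the constant functions. The one with value $a$ is sent to $\varepsilon(a)$.
- If neither is logical, take the functions $\varepsilon^{-1}\circ f\circ\varepsilon$ for $f\in F_{|\tau|\to|\tau'|}$. Each is sent to its $f$.

Then $H$ agrees with $F$ at constructor types. It contains the connectives, quantifiers and equalities, since their types are logical.

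For a λ-term $t$ of non-logical type, obtain $|t|$ by deleting the binders and arguments of logical type and erasing the remaining types. We show by induction on terms that every term $t$ has a value under every valuation $\eta$, and that at non-logical types

$$\varepsilon([\![t]\!]\eta)=[\![\,|t|\,]\!](\varepsilon\circ\eta).$$

Variables and applications are immediate from the definitions. An abstraction of logical type has a value because the function space is full. Finally, consider $\lambda x.\,t$ of non-logical type. If $x$ has logical type, it does not occur in $|t|$, so the function defined is constant. Otherwise the function defined is the conjugate by $\varepsilon$ of the value of $\lambda x.\,|t|$. In both cases it belongs to $H$ and satisfies the equation. ∎

## B Supporting Material for Section 3

*Proof of Lemma 3.2.* Let $P\in\Pi_1$ and $d\in F_\iota$. If $P\in d$, every realiser of $d$ satisfies $P$. If $P\notin d$, then one of the colours whose intersection is $d$ omits $P$, so some realiser fails $P$. Hence $P^\flat\,d=1$ exactly when $P\in d$.

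Next, let $\eta$ and $\theta$ be valuations in $F$ and $M$ with $\eta\preceq\theta$ pointwise. Every symbol $s$ satisfies $s^\flat\preceq s$, and application preserves $\preceq$. So $[\![t]\!]\eta\preceq[\![t]\!]\theta$ for every term $t$. We deduce the following for every subformula $G'$ of $G$ or of a clause body:

$$F,\eta\models G'\quad\text{implies}\quad M,\theta\models G'.\tag{$*$}$$

The proof is by induction on $G'$. Atoms are terms of type $o$, and conjunction is immediate. For an existential, hypothesis (b) provides a realiser of the witness. In particular, $G$ is false in $F$.

Finally, suppose that the body of a clause holds in $F$ at $\bar d$. By $(*)$, it holds in $M$ at every $\bar b$ with $\bar d\preceq\bar b$. Hence so does the head. If the head is $R\,\bar y$, this says that $R^\flat\,\bar d=1$. If it is $P\,(c\,\bar y)$, this says that $P\in c^\flat\,\bar d$. In either case the head holds in $F$. ∎

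## C Supporting Material for Section 4

*Proof of Theorem 4.4.* Fix a palette $K$. In $N^K$, the value of a goal is monotone in the interpretation of the symbols. Each repair keeps that interpretation monotone, since it applies a monotone, inflationary operation on an upward-closed set of arguments.

We claim that the current interpretation stays below every colour model $J$ of $D$ over $K$. This holds initially. At a repair, the body is also true in $J$, and hence so is the head at $\bar d$. In the first case this is impossible, because $\Pi_1$ has a fixed interpretation. In the other two cases the head holds in $J$ at every $\bar e\ge\bar d$, so the updated values exist and lie below those of $J$.

Thus $K$ is discarded only if no such $J$ exists. Otherwise the process, which is strictly increasing in a finite poset, stops at the least one. The goal fails in some colour model of $D$ over $K$ exactly when it fails in the least one. Correctness now follows from Theorem 4.2.

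For the time bound, let $s$ be the size of the instance, including its types, and let $\exp_j$ denote the $j$-fold exponential. By induction on $j$, a type of order $j$ in the instance has at most $\exp_{j+1}(\mathrm{poly}(s))$ elements. Under the stated order bounds, the ranges of variables, the sets of valuations and the tables of symbols therefore have size at most $\exp_n(\mathrm{poly}(s))$. The same bound covers the number of repairs and the cost of each. There are at most $\exp_2(s)$ palettes, and $n\ge2$. ∎

*Proof of Proposition 4.5.* Let $M$ be the Henkin structure and $S$ the standard one. The premise of an automaton choice axiom is first-order over $\Pi_1$, so $M$ and $S$ agree on it. Its conclusion is equivalent to a sentence $\exists f.\,U(f)$. If they agree on these sentences too, then $M$ inherits the axiom from $S$.

Conversely, suppose that $M$ satisfies automaton choice. The structure $S$ also satisfies it and has the same palette $K$. So it suffices to show that any such $M$ agrees with $N^K$ on $\exists x.\,U(x)$. By Lemma 4.3 and the paragraph following it, this reduces to two claims:

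1. If $U(d)$ holds in $N^K$ and $d\preceq a$, then $U(a)$ holds in $M$.
2. If $U(a)$ holds in $M$, then $U(a^\flat)$ holds in $N^K$.

We prove them together by induction on the type, one conjunct $\forall\bar z.\,\bigwedge_iU_i(z_i)\Rightarrow P\,(x\,\bar z)$ at a time.

For (1), let $\bar b$ satisfy the $U_i$ in $M$. By (2), so does $\bar b^\flat$ in $N^K$. Since $\bar b^\flat\preceq\bar b$, we have $P\in d\,\bar b^\flat\subseteq\chi(a\,\bar b)$.

For (2), let $\bar e$ satisfy the $U_i$ in $N^K$. By (1), so does every $\bar b$ with $\bar e\preceq\bar b$. Hence $P\in\chi(a\,\bar b)$ for all such $\bar b$, which means $P\in a^\flat\,\bar e$. ∎

## D Supporting Material for Section 5

*Proof of Theorem 5.1.* An atom that is true in $\Lambda(D)$ has a finite derivation from instances of the clauses and βη-conversion. It therefore holds in every Henkin model of $D$, under every valuation. So $D\models_H\exists x.\,V\,x$ exactly when $V$ is nonempty in $\Lambda(D)$. We work in that model, representing individuals by their long normal forms.

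Every individual can be written as

$$t=\mathsf{new}\,(\lambda x_1.\ \cdots\ \mathsf{new}\,(\lambda x_m.\,u)\cdots),$$

where $m\ge0$ and $u$ is not headed by $\mathsf{new}$. For $0\le j\le m+1$, let $\theta_j$ send $x_j$ to $\mathsf{lt}$, $x_{j-1}$ to $\mathsf{rt}$, and all other $x_i$ to $\mathsf{off}$. Indices outside $1,\dots,m$ are ignored. These substitutions preserve normal forms.

No $A_e$ holds of a term headed by $\mathsf{new}$. So $Z$, $E$ and $W$ can be derived only by (H5) for such terms, and only by (H4) for other terms. Induction on $m$ gives

$$Z\,t\iff A_0(u\theta_0),\qquad E\,t\iff A_0(u\theta_1),\qquad W\,t\iff A_\#(u\theta_0)\wedge\bigwedge_{j=2}^{m+1}A_0(u\theta_j).$$

In the inductive step for $W$, the premise $E\,(f\,\mathsf{rt})$ contributes $\theta_2$, and the premise $W\,(f\,\mathsf{off})$ contributes the remaining substitutions. Consequently, $V\,t$ holds exactly when $A_\#(u\theta_0)$ holds and $A_0(u\theta_j)$ holds for all $1\le j\le m+1$.

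The predicate $A_\#$ is derived only by (H1) and (H3). Hence $A_\#(u\theta_0)$ holds exactly when

$$u=\mathsf{step}_{\pi_1}\,v_1\,(\cdots(\mathsf{step}_{\pi_k}\,v_k\ \mathsf{end})\cdots)\qquad\text{with }k\ge0\text{ and all }v_i\in\{\mathsf{off},x_1,\dots,x_m\}.$$

Call such a $u$ a *script*. Say that it *accepts* $w\in\Gamma^{m+1}$ if $A_{w_j}(u\theta_j)$ holds for all $1\le j\le m+1$. Clauses (H1)–(H3) give the following.

- $\mathsf{end}$ accepts only $1^{m+1}$.
- $\mathsf{step}_\pi\,\mathsf{off}\,u'$ accepts the same words as $u'$.
- For $\pi=(ab\to cd)$, the script $\mathsf{step}_\pi\,x_i\,u'$ accepts $w$ exactly when $w_iw_{i+1}=ab$ and $u'$ accepts the word obtained by replacing these two letters with $cd$.

So $w$ is accepted by some script exactly when $w\to^*1^{m+1}$. Therefore $V$ is nonempty exactly when $0^{m+1}\to^*1^{m+1}$ for some $m\ge0$. ∎

*Proof of Lemma 5.4.* For (1), choose distinct individuals $a$ and $b$, and put $P=\{a\}$, $Q=\{b\}$ and $V=\emptyset$. Let $\hat r$ return $a$ where $r$ holds and $b$ elsewhere. Interpret each $k_B$ arbitrarily. Then (S1) and (S4) are immediate, and (S3) restates $\Phi$. Clause (S2) holds because $g\,(\hat r\,\bar y)$ equals $g\,a$ or $g\,b$.

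For (2), clause (S1) makes $P$ and $Q$ nonempty and disjoint. The premise of $\mathsf{Neg}$ holds: take $y=b$ if $z\in P\cup Q$, and $y=a$ otherwise. The resulting function $g$ satisfies $Q\,(g\,a)$ and $Q\,(g\,b)$, and it maps everything outside $P\cup Q$ into $P$. By (S2), every value of $\hat r$ therefore lies in $P\cup Q$.

It follows that $Q\,(\hat r\,\bar y)$ is equivalent to $\neg P\,(\hat r\,\bar y)$. So (S3) asserts exactly the disjunctions of $\Phi$.

It remains to check that $P\,(\mathsf{eq}\,x\,y)$ is the identity relation when $M$ is standard. It is reflexive by the first clause of (S4). If $x\ne y$, some function $g$ has $g\,x=a$ and $g\,y=b$, so the second clause of (S4) excludes $P\,(\mathsf{eq}\,x\,y)$. ∎
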